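# SHARP SPECTRAL CONDITIONS FOR PERRY DESCENT CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda_k$ be the largest eigenvalue of $P_k^{\mathrm T}P_k$, where $P_k$ is the iteration matrix of a sufficient descent method with Wolfe line searches. For objectives that are bounded below and have a Lipschitz gradient, Liu and Xu proved that $\sum\Lambda_k^{-1}=\infty$ implies $\liminf\|g_k\|=0$. We determine how far this condition can be weakened. In every dimension $n\ge2$, a bound $\Lambda_k=O(B_k)$ guarantees convergence if and only if $\sum B_k^{-q}=\infty$. Here $q=1$ for general matrices, $q=1/2$ for the Perry descent family, and $q=1/4$ for the untruncated Hager–Zhang method. For nondecreasing $B_k$, the last condition remains necessary for $C^\infty$ functions of three variables with bounded level sets, even when each line search returns the first local minimizer. We also show that the restricted spectrum method with thresholds $\eta_k\in(0,1]$ is globally convergent if and only if $\sum\eta_k=\infty$.

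*Key words and phrases.* conjugate gradient method, spectral condition, global convergence, lower bound, counterexample.

## 1. Introduction and Main Results

Many conjugate gradient methods for minimizing a smooth function $f$ on $R^n$ can be written as

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-P_kg_k,\qquad P_1=I, \tag{1}$$

where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The modifications of the HS method ([8], Hestenes et al., 1952) due to Perry ([10], 1978) and to Dai and Liao ([4], 2001) lead to the matrices

$$P_{k+1}=I-\frac{s_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}+\sigma_k\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k},\qquad \sigma_k=\tau_k\frac{\|y_k\|^2}{s_k^{\mathrm T}y_k}. \tag{2}$$

In [9], Liu and Xu studied three algorithms of this kind, and we keep their names.

- **PDCGs** allows any $\tau_k\ge\tau_-$, where $\tau_->1/4$ is fixed.
- **PHZCG** will mean any rule with $1/4<\tau_-\le\tau_k\le\tau_+<\infty$. This covers the choices made in [9], the untruncated direction of Hager and Zhang ([7], 2005), where $\tau_k=2$, and that of Dai and Kou ([3], 2013), where $\tau_k=1$.
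- **RSPDCGs** takes $\tau_k=c>1/4$ and replaces every $s_k^{\mathrm T}y_k$ in (2) by $\|s_k\|^2$ whenever

$$\|g_k\|^2<\eta_k\alpha_k\|d_k\|^2. \tag{3}$$

The threshold $\eta_k$ is constant in [9]. Here it may be any sequence in $(0,1]$.

We say that a run *converges* if some $g_k$ vanishes or $\liminf\|g_k\|=0$. Let $\Lambda_k=\|P_k\|^2$. Theorem 3.1 of [9] concerns runs of (1) with Wolfe line searches and the sufficient descent property

$$g_k^{\mathrm T}d_k\le-c_0\|g_k\|^2,\qquad c_0>0, \tag{4}$$

on a function that is bounded below and has a Lipschitz gradient. It states that such a run converges if $\sum\Lambda_k^{-1}=\infty$. This *spectral condition* lets $\Lambda_k$ grow linearly.

The condition comes from the square summability theorem of Zoutendijk ([14], 1970), as do the general criteria of Dai et al. ([2], 1999). Later work used the singular values of (2) to select $\sigma_k$ ([1], Babaie-Kafaki et al., 2014). Some condition is needed: with exact line searches (2) gives the HS method, which can fail ([12], Powell, 1984). Recently, Diao ([5], 2026) gave a planar counterexample, with unbounded level sets, for every pair of Wolfe constants. In these examples the search directions degenerate geometrically. To our knowledge, the range between linear and exponential growth of $\Lambda_k$ had not been settled.

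We settle it under the same assumptions as in [9]. For $n\ge2$ and an arbitrary sequence $B_k\ge1$, the bound $\Lambda_k=O(B_k)$ guarantees convergence if and only if

$$\sum_kB_k^{-q}=\infty, \tag{5}$$

with $q$ as in Table 1.

TABLE 1. The sharp spectral conditions.

| Iteration matrices | $q$ | Largest admissible power $B_k$ |
|---|---|---|
| arbitrary, subject to (4) | $1$ | $k$ |
| PDCGs | $1/2$ | $k^2$ |
| PHZCG | $1/4$ | $k^4$ |

For RSPDCGs, the estimates of [9] give convergence when $\sum\eta_k^4=\infty$. We show that the exact condition is $\sum\eta_k=\infty$. For PHZCG and RSPDCGs we also obtain bounds after $N$ iterations that are sharp up to constants.

The main construction is Theorem 4.5. As in Powell's work, the iterates approach a cycle on a line. However, the decrease per step can be made to dominate any given nonincreasing summable sequence, up to a constant. The objective is $C^\infty$ on $R^3$ and has bounded level sets. The steps are first local minimizers, and the Wolfe constants are arbitrary.

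Section 2 relates the spectrum to the search angle. Section 3 proves the sufficient conditions, and Section 4 shows that they cannot be improved. Section 5 contains final remarks.

## 2. Angle Property and Spectral Analysis

Let $\theta_k$ be the angle between $d_k$ and $-g_k$. When $s_k^{\mathrm T}y_k>0$, put

$$u_k=\frac{s_k}{\|s_k\|},\qquad v_k=\frac{y_k}{u_k^{\mathrm T}y_k},\qquad \omega_k=\|v_k\|^2.$$

Then (2) has the form

$$P=I-uv^{\mathrm T}+\tau\|v\|^2uu^{\mathrm T},\qquad \|u\|=1, \tag{6}$$

with $u^{\mathrm T}v=1$. The matrix used by RSPDCGs under (3) also has the form (6), with $v=y_k/\|s_k\|$.

**Proposition 2.1.** *Let $P$ be given by (6) with $\tau\ge\tau_->1/4$, and put $c_0=1-1/(2\sqrt{\tau_-})$. Then $g^{\mathrm T}Pg\ge c_0\|g\|^2$ for all $g$. If also $u^{\mathrm T}v=1$ and $\omega=\|v\|^2$, then*

$$\tau\omega\le\|P\|\le9\tau\omega,\qquad g^{\mathrm T}Pg\ge\frac{c_0}{5\sqrt{\tau\omega}}\,\|g\|\,\|Pg\|. \tag{7}$$

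*Proof.* Let $\|g\|=1$ and $X=\sqrt\tau\,\|v\|\,|u^{\mathrm T}g|$. Since $2X\le1+X^2$,

$$g^{\mathrm T}Pg\ge1-X/\sqrt\tau+X^2\ge c_0(1+X^2).$$

Suppose that $u^{\mathrm T}v=1$. Then $\omega\ge1$, $u^{\mathrm T}Pu=\tau\omega$ and $\|P\|\le2\sqrt\omega+\tau\omega\le9\tau\omega$. Finally,

$$\|Pg\|\le2\sqrt\omega+\sqrt{\tau\omega}\,X\le\sqrt{\tau\omega}\,(4+X)\le5\sqrt{\tau\omega}\,(1+X^2).\qquad\square$$

**Remark 2.2.** The descent property (4) is known for these algorithms [7, 9]. What we need is the following consequence of (7) for the matrices (2):

$$\cos\theta_{k+1}\ge\frac{c_0}{5\sqrt{\tau_k\omega_k}}\ge\frac{c_0}{5}\Lambda_{k+1}^{-1/4}. \tag{8}$$

For a general matrix, (4) gives only the power $-1/2$. Thus the Perry matrices, although nonsymmetric, satisfy an analogue of the Kantorovich inequality.

## 3. Global Convergence

We use the following assumptions.

**H1:** $f$ is bounded below, and is continuously differentiable on a neighborhood $\mathcal N$ of $\{x:f(x)\le f(x_1)\}$.

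**H2:** $\nabla f$ is Lipschitz on $\mathcal N$ with constant $L$.

Fix $0<c_1<c_2<1$. A *Wolfe run* is one in which

$$f(x_{k+1})\le f(x_k)+c_1g_k^{\mathrm T}s_k, \tag{9}$$

$$g_{k+1}^{\mathrm T}s_k\ge c_2g_k^{\mathrm T}s_k. \tag{10}$$

We may assume that no $g_k$ vanishes. Write

$$p_k=\|g_k\|\cos\theta_k=-g_k^{\mathrm T}u_k,\qquad \gamma_N=\min_{k\le N}\|g_k\|,\qquad \Delta=f(x_1)-\inf f.$$

From (9), (10) and H2,

$$\|y_k\|\ge u_k^{\mathrm T}y_k\ge(1-c_2)p_k,\qquad f(x_k)-f(x_{k+1})\ge\frac{c_1}{L}p_k\|y_k\|. \tag{11}$$

### 3.1. The convergence of the PDCGs algorithm

**Theorem 3.1.** *Under H1 and H2, a Wolfe run of PDCGs converges if $\sum\Lambda_k^{-1/2}=\infty$.*

*Proof.* By (11), $\sum p_k^2<\infty$. By (8), $\sum\Lambda_k^{-1/2}\|g_k\|^2<\infty$. $\square$

### 3.2. The convergence of the PHZCG and RSPDCGs algorithms

For these algorithms, the square of the cosine in Zoutendijk's sum can be replaced by its first power. The reason is that a small change of gradient improves the next direction. This effect was observed by Powell ([11], 1977), and it underlies Property (\*) of Gilbert and Nocedal ([6], 1992). We need the following quantitative form.

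**Lemma 3.2.** *Assume H1 and H2. For Wolfe runs of PHZCG or RSPDCGs there is a constant $\kappa\in(0,(1-c_2)/4]$ such that*

$$\|y_k\|\le\kappa\|g_{k+1}\|\quad\Longrightarrow\quad p_{k+1}\ge2p_k.$$

*For PHZCG it depends only on $\tau_\pm$ and $c_2$. For RSPDCGs it depends only on $c$, $c_2$ and $L$.*

*Proof.* Let $G=\|g_{k+1}\|$, $Y=\|y_k\|\le G$ and $e=u_k^{\mathrm T}y_k$. Then $\sqrt{\omega_k}=Y/e\ge1$, and (11) gives $|u_k^{\mathrm T}g_{k+1}|=|e-p_k|\le e/(1-c_2)$. If (2) is used, then

$$\|d_{k+1}\|\le G+\sqrt{\omega_k}\,G+\frac{\tau_+\omega_ke}{1-c_2}\le\frac{2+\tau_+}{1-c_2}\cdot\frac{GY}{e}.$$

Hence, by (4) and (11),

$$p_{k+1}\ge\frac{c_0G^2}{\|d_{k+1}\|}\ge\frac{c_0(1-c_2)^2}{2+\tau_+}\cdot\frac GY\,p_k.$$

So $\kappa=c_0(1-c_2)^2/(4+2\tau_+)$ is suitable.

For RSPDCGs take $\tau_\pm=c$. When (3) holds, $\|P_{k+1}\|\le1+L+cL^2$, and therefore

$$\cos\theta_{k+1}\ge c_0/(1+L+cL^2). \tag{12}$$

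Since $p_k\le Y/(1-c_2)$, a smaller $\kappa$ covers this case too. $\square$

**Theorem 3.3.** *Under H1 and H2, every Wolfe run of PHZCG or RSPDCGs satisfies*

$$\gamma_N^2\sum_{k=1}^N\cos\theta_k\le\frac{3L\Delta}{c_1\kappa}. \tag{13}$$

*Consequently,*

$$\gamma_N^2\le\frac{KL\Delta}{\sum_{k\le N}\Lambda_k^{-1/4}}\ \ \text{for PHZCG},\qquad \gamma_N^2\le\frac{K'\Delta}{1+\sum_{k<N}\eta_k}\ \ \text{for RSPDCGs}, \tag{14}$$

*where $K=K(\tau_\pm,c_1,c_2)$ and $K'=K'(c,c_1,c_2,L)$.*

*Proof.* Let $J=\{k\le N:\|y_k\|>\kappa\gamma_N\}$. By (11), $1\in J$ and

$$\sum_{k\in J}p_k\le\frac{L\Delta}{c_1\kappa\gamma_N}.$$

Cut the list $1,\dots,N$ after each element of $J$. By Lemma 3.2, $p_k$ at least doubles from one index to the next within each piece. So the sum over a piece is at most twice its last term. If $N\notin J$, then (11) gives $2p_N\le\gamma_N\le p_1$. Thus

$$\sum_{k\le N}p_k\le3\sum_{k\in J}p_k,$$

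and (13) follows. Together with (8) it gives the first bound in (14).

For RSPDCGs, suppose that (3) is false at step $k$. Then (4) gives $p_k\ge c_0\eta_k\|s_k\|$, so $\sqrt{\omega_k}\le L/(c_0(1-c_2)\eta_k)$. By (8), $\cos\theta_{k+1}$ is at least a constant times $\eta_k$. If (3) is true, the same conclusion follows from (12) and $\eta_k\le1$. Now apply (13). $\square$

## 4. Counterexamples and Lower Bounds

### 4.1. Uniformly convex functions

The exponents $1$ and $1/2$ are sharp on every smooth uniformly convex function, unless the first search ray passes through the minimizer.

**Theorem 4.1.** *Let $f$ be uniformly convex on $R^n$ with modulus $m_*>0$ and an $L$-Lipschitz gradient. Suppose that the ray $\{x_1-tg_1:t\ge0\}$ misses the minimizer. Let $B_k\ge1$.*

(a) *If $\sum B_k^{-1}<\infty$, there is a nonconvergent Wolfe run of (1) satisfying (4) with $\Lambda_k=O(B_k)$.*

(b) *If $\sum B_k^{-1/2}<\infty$, there is such a run of PDCGs, for any given $\tau_-$.*

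*Proof.* Let $q=1$ in (a) and $q=1/2$ in (b). Put $b_k=B_{k+1}^{-q/2}+B_{k+2}^{-q/2}$, so that $b_k\le2$ and $\sum b_k^2<\infty$. For a small $\lambda>0$, determine the steps and directions by

$$g_{k+1}^{\mathrm T}u_k=-c_2p_k,\qquad d_{k+1}=-g_{k+1}+\frac{u_k}{\lambda b_k}. \tag{15}$$

By uniform convexity the step is unique, and $\|s_k\|\le p_k/m_*$. The slope along the step is at most $-c_2p_k$, so (9) and (10) hold. Also, (4) holds with $c_0=1$.

Let $\Gamma$ bound $\|\nabla f\|$ on the initial level set. Since $\|d_{k+1}\|\ge1/(\lambda b_k)$, we have $p_{k+1}\le c_2p_k+\lambda\Gamma^2b_k$. Hence, for every $j$,

$$f(x_j)-\lim_kf(x_k)\le\frac1{m_*}\sum_{k\ge j}p_k^2\le\frac{(p_j+\lambda\Gamma^2\|b\|_{\ell^2})^2}{m_*(1-c_2)^2}.$$

The vector $u_{k+1}$ is the normalization of $u_k-\lambda b_kg_{k+1}$. So, for fixed $j$ and $\lambda\to0$, the point $x_j$ tends to a point of the first ray, and $p_j\to c_2^{j-1}p_1$. The minimum of $f$ on that ray exceeds $\min f$. Choosing $j$ large and then $\lambda$ small, we obtain $\lim f(x_k)>\min f$. Therefore $\inf\|g_k\|>0$.

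For (a), take $P_{k+1}=I-u_kg_{k+1}^{\mathrm T}/(\lambda b_k\|g_{k+1}\|^2)$. Its norm is $O(1/b_k)=O(B_{k+1}^{1/2})$.

For (b), the direction (15) is produced by (2) with

$$\tau_k\omega_k=\frac{(\lambda b_k)^{-1}-v_k^{\mathrm T}g_{k+1}}{c_2p_k}.$$

Here $\|v_k\|\le L/m_*$ and $p_k\le\Gamma$, so all $\tau_k$ exceed $\tau_-$ when $\lambda$ is small. Moreover, $p_k\ge\|g_k\|^2/\|d_k\|$ is at least a constant times $b_{k-1}$. By (7), $\|P_{k+1}\|=O(1/(b_kb_{k-1}))=O(B_{k+1}^{1/2})$. $\square$

For these functions, (7) shows that $\Lambda_{k+1}^{1/2}$ is comparable to $\sigma_k$. Thus the boundedness of $\sigma_k$ assumed in Theorem 3.2 of [9] can be replaced by $\sum1/\sigma_k=\infty$, and by no weaker growth bound.

### 4.2. Nonconvex functions of two variables

If $g_{k+1}^{\mathrm T}s_k=0$, then (2) gives the HS direction for every $\tau_k$. This direction satisfies

$$y_k^{\mathrm T}d_{k+1}=0,\qquad g_{k+1}^{\mathrm T}d_{k+1}=-\|g_{k+1}\|^2. \tag{16}$$

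An *exact run* is an HS run in which each $x_{k+1}$ is the first local minimizer on the search ray and (9) holds. It is a Wolfe run of every version of PHZCG, for every $c_2$. By (7), it satisfies

$$\Lambda_{k+1}^{1/4}\le3\sqrt{\tau_+}\,\frac{\|s_k\|\,\|y_k\|}{-g_k^{\mathrm T}s_k}. \tag{17}$$

It is also a run of RSPDCGs as long as (3) is false, that is, as long as

$$-g_k^{\mathrm T}s_k\ge\eta_k\|s_k\|^2. \tag{18}$$

Multiplying $f$ by a positive constant does not change the iterates of an exact run.

From now on we write vectors as rows. We fix $\chi\in C^\infty(R)$ with $0\le\chi'\le2$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$.

**Proposition 4.2.** *There is an absolute constant $K$ with the following property. For every summable sequence $b_k\in[0,1]$ there are $f\in C^\infty(R^2)$ and a run that is exact for every $c_1<1$, such that*

$$\|\nabla^2f\|\le K,\quad \Delta\le K\Big(1+\sum b_k\Big),\quad \tfrac25\le\|g_k\|\le K,\quad \|s_k\|\le K,\quad -g_k^{\mathrm T}s_k\ge b_k/2.$$

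*Proof.* We first prescribe the iterates and gradients. Let $x_1=(1,0)$, $z_1=m_1=1$ and $S_1=2$. Given numbers $z_k$, define

$$S_{k+1}=\frac{z_{k+1}S_k}{z_{k+1}-z_k},\quad m_{k+1}=m_k+\frac{S_{k+1}}{z_{k+1}},\quad s_k=(1,-m_k),\quad g_k=(z_km_k-S_k,\;z_k).$$

Substitution gives $s_1=-g_1$, $g_k^{\mathrm T}s_k=-S_k$, $g_{k+1}^{\mathrm T}s_k=0$ and $y_k^{\mathrm T}s_{k+1}=0$. If all $S_k$ are positive, (16) shows that each $s_k$ points along the HS direction, because the dimension is two.

Replace $b_1$ by $1$, and put $a_k=\max_j(9/10)^{|k-j|}b_j$. Then $a_1=1$, $b_k\le a_k\le1$ and $\sum a_k\le19\sum b_k$. Also $9/10\le a_{k+1}/a_k\le10/9$.

We choose the $z_k$ in blocks. Suppose that a block starts at $k$, with $z_k=z=\pm1$ and $S_k=S$.

- If $S\ge4a_k$, take the single value $-z$. The next $S$-value is $S/2$. (This halving step is the mechanism of the orbit in [5].)
- Otherwise take the three values $\frac43z,\,-\frac25z,\,-z$. The next $S$-values are $4S,\,\frac{12}{13}S,\,\frac{20}{13}S$.

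Since $(10/9)^3<20/13$ and $\frac{80}{13}(10/9)^3<9$, induction gives $a_k\le S_k\le9a_k$ at the start of each block. It follows that, for all $k$,

$$a_k/2\le S_k\le18a_k,\qquad S_{k+1}\ge\tfrac3{13}S_k.$$

The two blocks change $m_k$ by $-S/(2z)$ and $-11S/(13z)$, respectively. Both therefore preserve $m_k-S_k/(3z_k)$. So $m_k$, $s_k$ and $g_k$ are bounded by an absolute constant, and $\|g_k\|\ge|z_k|\ge2/5$.

Now we define $f$. Let $\xi$ be the first coordinate of $x$, so that $\xi=k$ at $x_k$. Fix a smooth, compactly supported $\psi$ with $\psi(t)=t$ for $|t|\le18$. With $S_0=0$ and $F_k=\sum_{j\ge k}S_j$, put

$$Q_k(x)=F_k+\psi\big(g_k^{\mathrm T}(x-x_k)\big)+\tfrac1{10}S_{k-1}(\xi-k)^2.$$

Set $f=Q_1$ for $\xi\le1$, and $f=Q_k+\chi(\xi-k)(Q_{k+1}-Q_k)$ for $k\le\xi\le k+1$. Then $f$ is smooth, $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$. Its Hessian is bounded by an absolute constant, and $f\ge-\max|\psi|$. This gives the bound on $\Delta$.

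For $0\le t\le1$,

$$f(x_k+ts_k)-F_{k+1}=(1-\chi(t))\Big[S_k(1-t)+\tfrac1{10}S_{k-1}t^2\Big]+\chi(t)\Big[\tfrac1{10}S_k(1-t)^2\Big].$$

Both brackets have negative derivative on $[0,1)$, and the first is at least the second. Hence the whole expression has negative derivative there. For $t$ near $1$, on either side, $f(x_k+ts_k)=F_{k+1}+S_k(1-t)^2/10$. So $t=1$ is the first local minimizer. The decrease is $S_k=-g_k^{\mathrm T}s_k$, which gives (9). $\square$

**Theorem 4.3.** *Fix $n\ge2$ and $0<c_1<c_2<1$, and consider Wolfe runs on functions satisfying H1 and H2.*

(a) *Let $B_k\ge1$. For each class in Table 1, all runs with $\Lambda_k=O(B_k)$ converge if and only if (5) holds. For PHZCG this is true for each rule for $\tau_k$ separately.*

(b) *Let $\eta_k\in(0,1]$. All runs of RSPDCGs converge if and only if $\sum\eta_k=\infty$.*

*Proof.* Sufficiency follows from Theorem 3.1 of [9] and from Theorems 3.1 and 3.3 above.

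For necessity in the first two classes, apply Theorem 4.1 to a positive definite quadratic form and a point $x_1$ that is not an eigenvector. For PHZCG, use Proposition 4.2 with $b_k=B_{k+1}^{-1/4}$, and then (17). For RSPDCGs, use $b_k=\eta_k$ and multiply $f$ by $2K^2$, so that (18) always holds. If $n>2$, add the squares of the remaining variables to the planar function and start these variables at zero. $\square$

**Corollary 4.4.** *Both bounds in (14) are sharp up to constants. More precisely, there are an absolute constant $L_0$ and a constant $K=K(\tau_+)$ such that the following planar Wolfe runs exist, with $L=L_0$, for every $N$.*

(a) *Given $B_1=1$ and $B_2,\dots,B_N\ge1$, there is a run of PHZCG with $\Lambda_k\le KB_k$ for $k\le N$ and*

$$\gamma_N^2\ge\frac{L\Delta}{K\sum_{k\le N}B_k^{-1/4}}.$$

(b) *Given $\eta_k\in(0,1]$, there is a run of RSPDCGs with*

$$\gamma_N^2\ge\frac{\Delta}{K\big(1+\sum_{k<N}\eta_k\big)}.$$

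*Proof.* Repeat the last two constructions with $b_k=0$ for $k\ge N$. $\square$

In particular, for a constant threshold $\eta\le1$ and fixed $L\ge L_0$, the worst value of $\gamma_N^2/\Delta$ has order $1/(1+\eta N)$. The estimates of [9] give $O(1/(\eta^4N))$.

### 4.3. Nonconvex functions with bounded level sets

The iterates in Proposition 4.2 escape to infinity, so the data at different iterates do not interfere. Bounded iterates return close to earlier ones, and this ties their function values to their gradients. We show that the exponent $1/4$ is sharp nevertheless.

**Theorem 4.5.** *Let $0<c_1<1$, and let $b_k>0$ be nonincreasing and summable. There are $f\in C^\infty(R^3)$, equal to $\|x\|^2$ outside a compact set, and an exact run such that*

$$\inf_k\|g_k\|>0,\qquad \inf_k\frac{-g_k^{\mathrm T}s_k}{b_k}>0.$$

*Consequently, on functions of this kind, PHZCG can fail with $\Lambda_k=O(B_k)$ whenever $B_k$ is nondecreasing and $\sum B_k^{-1/4}<\infty$. On their positive multiples, RSPDCGs can fail whenever $\eta_k$ is nonincreasing and summable.*

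We first describe HS steps that are almost parallel to the first axis. For $\varepsilon>0$, $S\ne0$ and $m,\varphi\in R^2$, put

$$w=(1,-\varepsilon m),\qquad g=\big(\varepsilon(\varphi\cdot m-S),\,\varphi\big),\qquad d=\frac{\|g\|^2}{\varepsilon S}\,w. \tag{19}$$

Then $g\cdot w=-\varepsilon S$. Suppose that the next gradient is $g_+=(\varepsilon\varphi_+\cdot m,\,\varphi_+)$, which is orthogonal to $w$. Let

$$\beta=g_+\cdot(g_+-g),\qquad \tilde\beta=\beta-\varepsilon^2S\,\varphi_+\cdot m.$$

The next HS direction is $-g_++\beta w/(\varepsilon S)$. If $\tilde\beta\ne0$, then $g_+$ and this direction again have the form (19), with $\varphi_+$ and

$$S_+=S\|g_+\|^2/\tilde\beta,\qquad m_+=(\beta m+S\varphi_+)/\tilde\beta. \tag{20}$$

These formulas extend smoothly to $\varepsilon=0$. There, for $\varphi=(1,z)$ and $\varphi_+=(1,z_+)$ with $z_+\notin\{0,z\}$, they become

$$S_+=S\,\frac{z_++1/z_+}{z_+-z},\qquad m_+=m+S\,\frac{(1/z_+,\,1)}{z_+-z}. \tag{21}$$

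In particular, $(1,z_+)\cdot(m_+-m)=S_+$.

The next lemma gives a periodic solution of (21). Because $S$ does not contract over a period, we can later perturb it into an arbitrarily slow contraction.

**Lemma 4.6.** *Let $0<c_1<1$. There exist an $8$-periodic solution $(z_j,S_j,m_j)$ of (21), an $8$-periodic sequence $\xi_j$, and $U,Z\in C^\infty(R)$ with the following properties.*

(a) *The nodes $\xi_0,\dots,\xi_7$ are distinct, the smallest is $\xi_1=0$, and $Z=z_j$ near $\xi_j$. Also $S_j(\xi_{j+1}-\xi_j)>0$ and*

$$\sum_{j=0}^7(\xi_{j+1}-\xi_j)m_j=(1,0).$$

(b) *With $S_0,m_0,z_0,z_4,\dots,z_8$ fixed, the Jacobian of $(S_8,m_8)$ with respect to $(z_1,z_2,z_3)$ is nonsingular.*

(c) *For $0\le j\le7$, let $A_j:R\to R^2$ be affine with derivative $-m_j$, where $A_0(\xi_0)=0$ and $A_j(\xi_j)=A_{j-1}(\xi_j)$ for $j\ge1$. Put $W_j=(1,Z)\cdot A_j+U$. Then $W_j'$ has no zero strictly between $\xi_j$ and $\xi_{j+1}$, and*

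$$W_j'(\xi_j)=-S_j,\qquad W_j'(\xi_{j+1})=0<W_j''(\xi_{j+1}),$$

$$W_j(\xi_j)-W_j(\xi_{j+1})>c_1S_j(\xi_{j+1}-\xi_j).$$

*Proof.* Fix $\mu\in(0,1/10)$ with $(1-\mu)^2>c_1(1+2\mu)$. For a small $\delta>0$, change variables by multiplying $z_j$ and $Z$ by $\sqrt\delta$, and dividing the second components of $m_j$ and $A_j$ by $\sqrt\delta$. Properties (a)–(c) are unaffected, while (21) becomes

$$S_+=S\,\frac{z_++\delta/z_+}{z_+-z},\qquad m_+=m+S\,\frac{(\delta/z_+,\,1)}{z_+-z}.$$

*The cycle.* Take $S_0=-\mu(2+\mu)/2$, $z_{j+4}=z_j$ and

$$(z_1,z_2,z_3,z_4)=(\delta/r,\,-1,\,\mu,\,2+\mu).$$

Since $\delta/z_1=r$, the recursion is smooth at $\delta=0$. For $\delta=0$, $r=2(1+\mu)/\mu$ and $m_0=(-(1+\mu)/2,\,0)$, it gives the following values.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $S_j$ | $1+\mu$ | $1+\mu$ | $\mu$ | $\mu(2+\mu)/2$ |
| $m_j^{(1)}$ | $(1+\mu)/2$ | $(1+\mu)/2$ | $(1+\mu)/2$ | $(1+\mu)/2$ |
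| $m_j^{(2)}$ | $\mu/2$ | $-1-\mu/2$ | $-\mu/2$ | $0$ |

Thus $(S_4,m_4)=-(S_0,m_0)$. At $\delta=0$, the value $S_4$ is a nonzero multiple of $r$. So for small $\delta$ we can adjust $r$ to keep $S_4=-S_0$. The increments of $m_j$ do not depend on $m_0$, so we can then adjust $m_0$ to keep $m_4=-m_0$. By linearity, $(S_{j+4},m_{j+4})=-(S_j,m_j)$ for all $j$.

*Property (b).* Let $(r,z_2,z_3)$ vary at $\delta=0$. Then $S_1=S_2=\mu r/2$, $S_3=S_1z_3/(z_3-z_2)$ and

$$S_4=\frac{z_4S_3}{z_4-z_3},\qquad m_4-m_0=\Big(S_1,\ \frac\mu2+\frac{S_3}{z_2}+\frac{S_4}{z_4}\Big).$$

The value $S_1$ depends only on $r$. It therefore suffices to differentiate $\log|S_3/z_2|$ and $\log|S_4|$ with respect to $(z_2,z_3)$. The resulting matrix is

$$\begin{pmatrix}\frac1{1+\mu}+1&\frac1{\mu(1+\mu)}\\[3pt] \frac1{1+\mu}&\frac1{\mu(1+\mu)}+\frac12\end{pmatrix},$$

which has positive determinant. Nonsingularity persists for small $\delta>0$, and then $r\mapsto z_1$ is a local diffeomorphism. The last four steps act on $(S,m)$ by a fixed invertible linear map. This proves (b).

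*The nodes.* At $\delta=0$, let $(\ell_1,\ell_2,\ell_3)=(3+\mu,\mu,1)$. Put $E=\ell_1+\ell_2+\ell_3$ and $\ell_4=2E$. The table gives $\sum_{j=1}^4\ell_jm_j^{(2)}=0$. For small $\delta$ we keep this identity by adjusting $\ell_1$. Define

$$\xi_1=0,\qquad \xi_{j+1}=\xi_j+\ell_j\quad(1\le j\le4),\qquad \xi_{j+4}=3E-\xi_j.$$

Step $j$ goes from $\xi_j$ to $\xi_{j+1}$. The *short* steps $1,2,3$ cover $[0,E]$ rightwards, and the short steps $5,6,7$ cover $[2E,3E]$ leftwards. The *long* step $4$ goes from $E$ to $3E$, and the long step $0$ goes from $2E$ to $0$. The signs in (a) are correct, and the sum in (a) equals $(D,0)$ with $D>0$.

Define $Z$ by joining the values $z_j$ at adjacent nodes with rescaled copies of $\chi$. Let it be constant outside $[0,3E]$.

*Property (c).* Put

$$V_j=\big((1,Z)\cdot A_j\big)'=-m_j^{(1)}-Zm_j^{(2)}+Z'A_j^{(2)}.$$

Each closed interval between adjacent nodes is covered by one rightward step $i$ and one leftward step $j$. We claim that on this interval

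$$V_j-V_i>1-\mu. \tag{22}$$

By continuity, it suffices to prove the lower bound $1-\mu/2$ at $\delta=0$. There $A_0^{(2)}=A_4^{(2)}=0$, and $A_i^{(2)}\le0$ on the short steps. On $[E,2E]$ the difference is $1+\mu$. On step $i\in\{1,2,3\}$ it is

$$V_0-V_i=1+\mu+Zm_i^{(2)}-Z'A_i^{(2)}.$$

For $i=1$ we have $Z\ge-1$, $|Z'|\le2/\ell_1$ and $|A_1^{(2)}|\le\mu\ell_1/2$. This gives the lower bound $1-\mu/2$. For $i=2,3$ we have $Z'\ge0$, with $Z\le\mu$ and $Z\le2+\mu$, respectively. Both cases give the lower bound $1-\mu^2/2$. The interval $[2E,3E]$ is symmetric to $[0,E]$. So (22) holds.

We now choose $Q=-U'$, so that $W_j'=V_j-Q$. We need $W_j'<0$ along rightward steps and $W_j'>0$ along leftward steps. On $[E,2E]$, start with $Q=(V_0+V_4)/2$. On each of the other six intervals, start with

$$Q=\mu V_{\rm short}+(1-\mu)V_{\rm long},$$

using the two steps that cover it. By (22), the signs are correct. Moreover, $|W_j'|\ge(1-\mu)^2$ on short steps, and $|W_0'|,|W_4'|\ge(1-\mu)/2$ on $[E,2E]$.

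Near each node $\xi_{j+1}$, use instead $Q=V_j-(\xi-\xi_{j+1})$. This choice also has the correct signs close to the node:

- The arriving step has $W_j'=\xi-\xi_{j+1}$.
- The departing step has derivative $-(1,z_{j+1})\cdot(m_{j+1}-m_j)=-S_{j+1}$ at the node.
- A step passing through the node in the opposite direction has the correct sign by (22).

Join the two choices by cutoff functions supported near the nodes, and extend $Q$ smoothly to $R$. Convex combinations preserve the signs.

Up to an error that vanishes as the supports shrink, a short step of length $\ell$ decreases $W_j$ by at least $(1-\mu)^2\ell$, and a long step decreases it by at least $(1-\mu)E/2$. For small $\delta$, we have $|S_j|\le1+2\mu$ on short steps and $|S_j|\le2\mu$ on long steps. The choice of $\mu$ now gives the last inequality in (c). Finally, divide $S_j$, $m_j$, $A_j$ and $U$ by $D$. $\square$

**Lemma 4.7.** *Let $b_k>0$ be nonincreasing and summable. There is a nondecreasing $\varepsilon\in C^\infty(R)$, zero on $(-\infty,0]$ and positive elsewhere, with the following property. For every sufficiently small $h_0>0$, the sequence $h_{i+1}=h_i-\varepsilon(h_i)$ is positive, tends to zero, and satisfies $\varepsilon(h_i)\ge b_{8i}$ for all large $i$.*

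*Proof.* For $j\ge1$, put $a_j=b_{2^j}+2^{-j}j^{-2}$ and $H_j=\sum_{l\ge j}2^la_l$. The sum is finite by Cauchy condensation. On $[H_{j+1},H_j]$, define

$$\varepsilon(h)=a_{j+1}+(a_j-a_{j+1})\,\chi\Big(\frac{h-H_{j+1}}{2^ja_j}\Big).$$

Put $\varepsilon=a_1$ beyond $H_1$, and $\varepsilon=0$ for $h\le0$. On $[H_{j+1},H_j]$, the derivative of order $l$ is $O(2^{-j}j^{2l})$. So $\varepsilon$ is smooth at zero.

Choose $h_0$ so that $\varepsilon'\le1/2$ on $[0,h_0]$. Then $h_i$ is positive and decreases to zero, and $\varepsilon(h_i)\le2\varepsilon(h_{i+1})$. Thus every step ending at or below $H_j$ has length at most $2a_j$. For large $j$, crossing $[H_{j+1},H_j]$ takes at least $2^{j-1}$ steps. Hence, for large $j$, $h_i\in(H_{j+1},H_j]$ implies $i\ge2^{j-2}$. Then $\varepsilon(h_i)\ge b_{2^{j+1}}\ge b_{8i}$. $\square$

*Proof of Theorem 4.5.* Take the data of Lemmas 4.6 and 4.7. All asymptotic statements refer to $h\downarrow0$.

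*Step 1: a smooth family of eight HS steps.* Put $h^+=h-\varepsilon(h)$ and

$$\rho(h)=1-\int_0^1\varepsilon'\big(h-t\varepsilon(h)\big)\,dt.$$

Then $\rho$ is smooth, $\rho(0)=1$ and $\varepsilon(h^+)=\rho(h)\varepsilon(h)$. Set

$$\varphi_j(h)=\big(1+\varepsilon'(h)U(\xi_j),\ z_j(h)\big)\quad(0\le j\le7),\qquad \varphi_8(h)=\varphi_0(h^+),$$

where $z_j(h)=z_j$ unless $j=1,2,3$. Starting from $(S_0,m_0)$, apply (20) eight times with $\varepsilon=\varepsilon(h)$. Call the results $S_j(h)$ and $m_j(h)$. By Lemma 4.6(b) and the implicit function theorem, we can choose smooth $z_1(h),z_2(h),z_3(h)$ near $h=0$ so that

$$(S_8(h),m_8(h))=\rho(h)(S_0,m_0).$$

Let $w_j(h)$ and $G_j(h)$ be the corresponding vectors $w$ and $g$ in (19). Then $w_8(h)=w_0(h^+)$ and $G_8(h)=G_0(h^+)$.

The vectors $m_2-m_1$ and $m_3-m_2$ are independent, being nonzero multiples of $(1,z_2)$ and $(1,z_3)$. So we can choose smooth $\xi_2(h)$ and $\xi_3(h)$, leaving the other nodes fixed, such that

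$$\sum_{j=0}^7\big(\xi_{j+1}(h)-\xi_j(h)\big)m_j(h)=(1,0).$$

Define

$$X_0(h)=(\xi_0,h,0),\qquad X_{j+1}(h)=X_j(h)+\big(\xi_{j+1}(h)-\xi_j(h)\big)w_j(h).$$

Then $X_8(h)=X_0(h^+)$. For $h\le0$, all the adjusted data equal those of Lemma 4.6. The line through $X_j(h)$ and $X_{j+1}(h)$ has the form

$$x_{j,h}(\xi)=\big(\xi,\ (h,0)+\varepsilon(h)A_j(\xi;h)\big), \tag{23}$$

where $A_j(\xi;h)$ is affine in $\xi$, smooth in $h$, and equal to $A_j(\xi)$ at $h=0$.

*Step 2: the objective.* In coordinates $x=(\xi,\nu,\zeta)$, let

$$f_0(x)=\nu+\varepsilon(\nu)U(\xi)+Z(\xi)\zeta,\qquad D_j(h)=G_j(h)-\nabla f_0(X_j(h)).$$

Each $D_j$ is smooth and vanishes for $h\le0$, so $D_j'=o(1)$. Lemma 4.6 gives $U'(\xi_j)=(1,z_j)\cdot m_j-S_j$, and $Z$ is constant near $\xi_j$. The second coordinate of $X_j(h)$ is $h+O(\varepsilon)$. Comparing components, with $\varepsilon$ and $\varepsilon'$ evaluated at $h$, we find

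$$D_j=\big(o(\varepsilon),\ O(\varepsilon)+o(1)\varepsilon',\ o(1)\big),\qquad X_j'=\big(O(1),\ O(1),\ O(\varepsilon+\varepsilon')\big). \tag{24}$$

Since $\varepsilon$ is nondecreasing, it follows that

$$E_j(h):=\int_0^hD_j\cdot X_j'=O(h\varepsilon(h))+o(\varepsilon(h))=o(\varepsilon(h)). \tag{25}$$

The second coordinate of $X_j$ has derivative $1$ at zero. Let $t=t_j(\nu)$ be its smooth local inverse, and put

$$R_j(x)=E_j(t)+D_j(t)\cdot\big(x-X_j(t)\big).$$

The partial derivative of this expression in $t$ is $D_j'(t)\cdot(x-X_j(t))$. Hence $\nabla R_j(X_j(h))=D_j(h)$.

Take smooth cutoffs $\chi_j(\xi)$ with disjoint supports, equal to $1$ near $\xi_j$. On a slab $|\nu|<\nu_0$, define

$$f=f_0+\sum_{j=0}^7\chi_j(\xi)R_j.$$

Then $f$ is smooth, and $\nabla f(X_j(h))=G_j(h)$ for all small $h$.

*Step 3: the line searches.* Restrict any $R_l$ to a line (23), with $\xi$ in a fixed bounded interval. Write $w$ for the direction of the line, and use dots for derivatives in $\xi$. Along the line,

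$$t=h+O(\varepsilon),\quad \varepsilon(t)\sim\varepsilon(h),\quad \dot t=O(\varepsilon),\quad \ddot t=O(\varepsilon^2),\quad x-X_l(t)=(O(1),0,O(\varepsilon)).$$

Moreover,

$$\dot R_l=D_l\cdot w+\dot t\,D_l'\cdot(x-X_l),\qquad \ddot R_l=2\dot t\,D_l'\cdot w+O(\varepsilon^2).$$

By (24), (25) and $D_l'=o(1)$, the quantities $R_l$, $\dot R_l$ and $\ddot R_l$ are all $o(\varepsilon)$. Substituting (23) into $f_0$, we conclude that

$$\frac{f(x_{j,h}(\xi))-h}{\varepsilon(h)}\longrightarrow W_j(\xi)\quad\text{in }C^2\text{ on bounded intervals}. \tag{26}$$

The left side has a critical point at $\xi_{j+1}(h)$, because $G_{j+1}(h)\cdot w_j(h)=0$. By Lemma 4.6(c), for small $h$ it is strictly convex on a fixed neighborhood of $\xi_{j+1}$, and it decreases strictly along the rest of step $j$. So $X_{j+1}(h)$ is the first local minimizer on the search ray. Also,

$$-G_j(h)\cdot\big(X_{j+1}(h)-X_j(h)\big)=\varepsilon(h)\big[S_j(\xi_{j+1}-\xi_j)+o(1)\big]. \tag{27}$$

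Thus (9) follows from (26) and the strict inequality in Lemma 4.6(c).

*Step 4: the starting point.* Choose $a>0$ with $W_0''>0$ on $[-3a,0]$, and then fix a small $h_0>0$. For $i\ge0$, $0\le j\le7$ and $(i,j)\ne(0,0)$, put

$$x_{1+8i+j}=X_j(h_i).$$

It remains to reach $x_2=X_1(h_0)$ by a steepest descent step.

Write $w=w_0(h_0)$. The required direction at $x_2$ is $-g_2+\lambda w$, where $\lambda=\beta/(\varepsilon(h_0)S_0)$. Since $S_0<0<S_1$, (20) gives $\beta<0$ for small $h_0$, so $\lambda>0$. Put

$$x_1=x_2-3aw,\qquad g_1=-\frac{\|g_2\|^2}{\lambda\|w\|^2}\,w.$$

As $g_2\cdot w=0$, the HS formula with $d_1=-g_1$ gives exactly $d_2=-g_2+\lambda w$.

Replace $f$ by $\hat\chi f+(1-\hat\chi)\big(C+g_1\cdot(x-x_1)\big)$, where $\hat\chi=\chi(2+\xi/a)$. This changes nothing for $\xi\ge-a$, and it gives $\nabla f(x_1)=g_1$. By (26), the old function has negative slope on $[x_1,x_2)$. For large $C$ the same is true of the new one, and (9) holds for the first step.

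The closure of the whole polygonal path is a compact subset of the slab. Using a cutoff, keep $f$ unchanged near this set and make it equal to $\|x\|^2$ outside a compact set. We have obtained an exact run on a function in $C^\infty(R^3)$.

The second component of $g_k$ tends to $1$ and no $g_k$ vanishes, so $\inf\|g_k\|>0$. For large $k=1+8i+j$, Lemma 4.7 gives $\varepsilon(h_i)\ge b_{8i}\ge b_k$. Together with (27), this proves the lower bound on $-g_k^{\mathrm T}s_k$.

Finally, $s_k$ and $y_k$ are bounded. The statement on PHZCG follows from (17) with $b_k=B_k^{-1/4}$. The statement on RSPDCGs follows from (18) with $b_k=\eta_k$, after multiplying $f$ by a large constant. $\square$

**Remark 4.8.** Three variables are necessary in Theorem 4.5. Powell ([13], 2000) considered $C^2$ functions of two variables with bounded level sets. He proved that the DFP method with first local minimizers cannot keep their gradients bounded away from zero. In the plane, DFP started from the identity has the same search rays as HS, since both take descent directions orthogonal to $y_k$.

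## 5. Conclusions and Remarks

Under H1, H2 and the Wolfe conditions, the spectral condition of [9] is optimal for general iteration matrices, but not for the Perry matrices. Their structure lowers the exponent from $1$ to $1/2$. A bounded parameter $\tau_k$ lowers it to $1/4$, and no further weakening is possible. Likewise, the thresholds of RSPDCGs may tend to zero exactly as long as their sum diverges.

The examples for PHZCG do not depend on $\tau_k$. Therefore no bounded choice of this parameter, including the condition number rule of [9], can improve the exponent. This does not decide which choice performs best in practice.

Our positive results concern $\liminf\|g_k\|$, whereas a bounded spectrum gives the full limit [9]. Theorem 4.5 requires monotone bounds and three variables. We have not determined the sharp condition for PHZCG with bounded level sets when $B_k$ is not monotone, or when $n=2$ and general Wolfe steps are allowed.

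## References

1. Babaie-Kafaki, S., & Ghanbari, R. (2014). The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices, European J. Oper. Res. 234, 625–630.
2. Dai, Y. H., Han, J., Liu, G., Sun, D., Yin, H., & Yuan, Y. X. (1999). Convergence properties of nonlinear conjugate gradient methods, SIAM J. Optim. 10, 345–358.
3. Dai, Y. H., & Kou, C. X. (2013). A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, SIAM J. Optim. 23, 296–320.
4. Dai, Y. H., & Liao, L. Z. (2001). New conjugacy conditions and related nonlinear conjugate gradient methods, Appl. Math. Optim. 43, 87–101.
5. Diao, R. (2026). Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.
6. Gilbert, J. C., & Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2, 21–42.
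7. Hager, W. W., & Zhang, H. (2005). A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16, 170–192.
8. Hestenes, M. R., & Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49, 409–436.
9. Liu, D., & Xu, G. A Perry descent conjugate gradient method with restricted spectrum, preprint.
10. Perry, A. (1978). A modified conjugate gradient algorithm, Oper. Res. 26, 1073–1078.
11. Powell, M. J. D. (1977). Restart procedures for the conjugate gradient method, Math. Program. 12, 241–254.
12. Powell, M. J. D. (1984). Nonconvex minimization calculations and the conjugate gradient method. In Numerical Analysis, Lecture Notes in Math. 1066 (pp. 122–141). Berlin: Springer.
13. Powell, M. J. D. (2000). On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables, Math. Program. 87, 281–301.
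14. Zoutendijk, G. (1970). Nonlinear programming, computational methods. In J. Abadie (Ed.), Integer and Nonlinear Programming (pp. 37–86). Amsterdam: North-Holland.
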